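# The Price of Unrestricted Delays in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider episodic reinforcement learning with $S$ states, $A$ actions, horizon $H$ and $K$ episodes, where each trajectory reaches the learner after a random delay, or never. For *trajectory-independent* delays, we determine the minimax regret up to logarithmic factors for every delay distribution and every sample size. One polynomial-time algorithm attains it without knowing the distribution. The answer can be polynomially smaller than the known bounds based on means or quantiles: a geometric delay with mean $K/H$ costs only logarithmic factors. For *trajectory-dependent* delays, we show that the additive price is at most $\sqrt S$ times the truncated mean delay, up to powers of $H$ and logarithms, and that $\sqrt S$ cannot be improved in general.

## 1 Introduction

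A learning system often has to act again before it hears how its earlier decisions turned out. A course of treatment is assessed months after it is prescribed, and the logs of a deployed controller are uploaded late or lost. Lancewicki et al. (2021) studied this problem for stochastic bandits, allowing any delay distribution. They bounded the price of delay by a quantile of that distribution. They also showed that the price grows at most logarithmically with the number of arms, even when the delay is correlated with the reward.

In a Markov decision process (MDP) the problem is harder. The agent cannot explore a state until it learns how to reach it, and it does not know which states its pending episodes visited. We address two questions.

1. What is the best possible regret under a *given* delay distribution?
2. Does the price of delay stay independent of the size of the problem when the delay depends on what happened in the episode?

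### 1.1 Our contributions

**Trajectory-independent delays:** Let $F$ be the distribution function of the delay. Define

$$N(t)=\sum_{u=0}^{t-1}F(u),\qquad \tau(n)=\min\{t\ge1: N(t)\ge n\}.$$

Thus $N(t)$ is the expected number of trajectories delivered within $t$ episodes, and $\tau(n)$ is the time needed to receive $n$ of them. We prove that the minimax regret is $\widetilde\Theta(H\Psi_F)$, where

$$\Psi_F=\sum_{k=1}^{K}\min\left\{1,\sqrt{\frac{SAH}{N(k-1)}}\right\}+\min\{K,\;H\,\tau(SA)\}. \tag{1}$$

The first term is the statistical cost of having only $N(k-1)$ observations at episode $k$. The second is the cost of $H$ consecutive waits, each for $SA$ trajectories. These costs add: the data that determines the final accuracy need not be gathered in $H$ consecutive rounds. The bound has no lower-order terms.

Our algorithm is optimistic, except where it is already waiting for data. For bandits this idea gives a simple index, which answers the question of Lancewicki et al. (2021) of whether optimism can match elimination under a fixed delay.

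**Trajectory-dependent delays:** Now let the delay depend arbitrarily on the states, actions and rewards of the episode. Suppose its tail is at most $\bar F=1-F$ under every policy. We give an algorithm whose additive price, up to powers of $H$ and logarithms, is

$$\Gamma_F=\sum_{u=1}^K\min\{1,\sqrt S\,\bar F(u)\}\;\le\;\sqrt S\;\mathbb E_{d\sim F}[\min\{d,K\}]. \tag{2}$$

We prove a matching lower bound, up to the same factors, when $K\le A^2/2$. We also show that no algorithm has a price polylogarithmic in $S$ and $A$, even if its leading term is an arbitrary $\mathrm{poly}(S,A,H)\sqrt K$. So the bandit guarantee extends to actions but not to states.

**Summary and comparison of bounds:** In Table 1, $R_0=\sqrt{H^3SAK}$ and $d(q)$ is the $q$-quantile of the delay.

*Table 1. Regret bounds, capped at $HK$, with constants and logarithms omitted. Our first four entries have matching lower bounds.*

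| Delay | Yang et al. (2023) | This paper |
|---|---|---|
| General, independent | $\min_q\{R_0/q+H^2d(q)\}$ | $H\Psi_F$ |
| Fixed delay $d$ | $R_0+H^2d$ | $R_0+H^2d$ |
| Zero with probability $p$, else infinite | $R_0/p$ | $R_0/\sqrt p$ |
| Geometric with mean $d\ge1$ | $R_0+H^2d$, or the first row | $R_0+H^2\sqrt{SAd}$ |
| General, dependent | — | $H^{7/2}S^2\sqrt{AK}+H^4\Gamma_F$ |

The earlier bounds also carry large lower-order terms, such as $S^{15/4}A^{9/8}H^{17/8}K^{3/8}$. Rows two to four follow from (1), using $N(t)=(t-d)_+$, $N(t)=pt$ and $N(t)\asymp\min\{t,t^2/d\}$ respectively. For constant $S,A,H$ and a geometric delay with mean $K$, the earlier bounds give $K^{3/4}$, while the minimax regret is $\widetilde\Theta(\sqrt K)$.

### 1.2 Related work

Additive delay penalties for stochastic bandits go back to Dudík et al. (2011) and Joulani et al. (2013). Work following Lancewicki et al. (2021) covers Thompson sampling (Wu and Wager, 2022), best-of-both-worlds guarantees (Schlisselberg et al., 2025) and the role of the optimal arm's feedback (Han, 2026). Schlisselberg et al. (2026) study when the dimension enters the delay penalty of linear bandits, under both independent and loss-dependent delays.

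For stochastic MDPs, Howson et al. (2023) obtained a penalty proportional to $SA$ times the mean delay. The closest work is Yang et al. (2023), who removed this factor by running the batched algorithm of Zhang et al. (2022) and waiting for each batch. Both papers assume independent delays. For adversarial MDPs, see Jin et al. (2022) and Kulkarni et al. (2026). Without delays, Azar et al. (2017) attained $\widetilde O(R_0)$ for large $K$, and Zhang et al. (2024) for all $K$.

Our proofs borrow several ideas.

- Feeding stored samples to a simulated learner is due to Joulani et al. (2013). Counting pending actions in confidence widths is due to Desautels et al. (2014).
- Balancing coverage against estimated regret follows Dudík et al. (2011). Exploration followed by pessimistic estimation appears in Li et al. (2024).
- Lemma 5 combines the profile-counting argument of Zhang et al. (2024) with holdout reuse (Blum and Hardt, 2015; Dwork et al., 2015).
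- The instances in Theorem 2 adapt those of Domingues et al. (2021) and the standard combination lock. Zhang et al. (2022) proved the related bound on the number of batches.
- Section 4 uses layerwise policy elimination (Qiao et al., 2022). Its square-root split was suggested by oblivious routing (Hajiaghayi et al., 2005).

## 2 Problem Setup and Background

An episode starts in a fixed state $s_1$ and has $H$ steps. We call $x=(h,s,a)$ a *pair* at step $h$. Each pair has an unknown joint law of a reward in $[0,1]$ and a next state. Write $r(x)$ for the mean reward. Write $P_xV$ and $\sigma_x^2(V)$ for the mean and variance of $V$ at the next state.

Policies are deterministic and may depend on the history of the episode. The agent may choose among them at random. Let $\pi^*$ be an optimal Markov policy, with value $V^*$ and expectation $\mathbb E^*$, and let $\Delta(\pi)=V^*-V^\pi$.

> **Protocol.** In episode $k=1,\dots,K$:
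> 1. The agent chooses a policy $\pi_k$.
> 2. The environment draws a trajectory $z_k$ of $\pi_k$, including rewards, and a delay $d_k\in\{0,1,\dots,\infty\}$.
> 3. The agent receives $(j,z_j)$ for every $j$ with $j+d_j=k$.

The regret is $\mathcal R_K=\mathbb E\sum_k\Delta(\pi_k)$. Unlike in Lancewicki et al. (2021), feedback identifies its episode.

Let $F:\{0,1,\dots\}\to[0,1]$ be nondecreasing, with a limit that may be below one. In both of our models, $\Pr[d_k\le u\mid\pi_k]\ge F(u)$ for every policy and every $u$.

- **Trajectory-independent delays.** Given $\pi_k$, the delay is independent of $z_k$ and of the past. Its law may vary with $k$ and $\pi_k$.
- **Trajectory-dependent delays.** The delay is drawn from a fixed, unknown conditional law given $z_k$. For $H=1$ these are reward-dependent delays.

**Conventions.** Let $X=SAH$ and $\iota=\lceil C_0\ln(2XK)\rceil$. The letters $C,c$ denote positive absolute constants, and $C_0$ is a large absolute constant chosen last. "With high probability" means with failure probability at most $\mathrm{poly}(XK\iota)e^{-\iota}$. All such failures together have probability at most $1/K$.

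The MDP algorithms and their analyses divide rewards by $H$, so that values lie in $[0,1]$. The theorems are stated in the original scale.

## 3 Trajectory-independent Delays

### 3.1 Optimism with delays

We first illustrate the idea on a bandit problem with mean reward $f$ and best action $a^*$. Let $Z_k$ be the multiset of actions played before round $k$, and let $O_k\subseteq Z_k$ be those whose rewards have arrived. Let $w(a;Z)\in[0,w_0]$ be a width that does not increase as $Z$ grows. Given an estimate $\hat f_k$, play

$$a_k\in\arg\max_a\;\big\{\hat f_k(a)-w(a;O_k)+2w(a;Z_k)\big\}.$$

With nothing pending, this is UCB. As pending plays accumulate, the index moves toward the lower confidence bound.

**Proposition 1.** *Suppose all delays are at most $d$, and $|\hat f_k(a)-f(a)|\le w(a;O_k)$ for all $a,k$. Then*

$$\sum_k\big(f(a^*)-f(a_k)-2w(a_k;Z_k)\big)_+\le 2dw_0 .$$

*Proof.* Comparing the indices of $a_k$ and $a^*$ gives

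$$f(a^*)-f(a_k)-2w(a_k;Z_k)\le 2\big(w(a^*;O_k)-w(a^*;Z_k)\big).$$

The right side is nonnegative. Since $O_k\supseteq Z_{k-d}$, with $Z_j=\emptyset$ for $j\le1$, its sum is at most $2dw_0$ by telescoping. ∎

For finitely many arms with gaps $\Delta_a$, take $w(a;Z)=\min\{1,\sqrt{2\ln K/\#_a(Z)}\}$, where $\#_a(Z)$ counts the plays of $a$. Rounds with $\Delta_{a_k}\ge4w(a_k;Z_k)$ cost at most $4d$ in total. Arm $a$ is played in at most $1+32\ln K/\Delta_a^2$ other rounds. A fixed delay therefore gives regret $O(\sum_{a:\Delta_a>0}\ln K/\Delta_a+d)$, as for Successive Elimination.

The proposition also applies to Gaussian process widths, for which Takeno and Iwazaki (2026) ask for a UCB rule whose confidence parameter is not scaled by the batch size.

### 3.2 Rehearse and Estimate

In an MDP the pending visits are hidden. We therefore run an optimistic learner in simulation, where its visits are visible, and then execute its policies to obtain data.

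> **Procedure 1: Collect.** The input is a list of policies. In each episode, play a uniformly random entry. Stop once every entry has had an episode of this call delivered. Return the first delivered trajectory of each entry, breaking ties by episode number.

**Baselines.** A *baseline* is a function $\underline Q\ge0$ on pairs. It defines $\underline V_h(s)=\max_a\underline Q(h,s,a)$, with $\underline V_{H+1}=0$, and a greedy policy $\underline\pi$. It is *valid* if $\underline Q(x)\le r(x)+P_x\underline V_{h+1}$ for all $x$. Its *gaps* and its *error* are

$$g(x)=\underline V_h(s)-\underline Q(x),\qquad G=V^*-\underline V_1(s_1)+\mathbb E^*\Big[1\wedge\sum_h g(x_h)\Big].$$

**Plans.** A *plan* is a policy with three modes: *careful*, *free* and *done*. It starts careful and only moves forward in this order, possibly skipping the free mode. Once done, it follows $\underline\pi$. Its *cost* is the sum of $g(x_h)$ over its careful steps, plus one if it enters the free mode.

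**A variance-adjusted mean.** For samples $Y_1,Y_1',\dots,Y_\nu,Y_\nu'\in[0,1]$, let

$$\Phi_\kappa=\frac1\nu\sum_{i=1}^\nu\Big(Y_i+\frac\kappa2(Y_i-Y_i')^2\Big).$$

Set $\lambda=1/200$, $\beta=2\iota^2$ and $\nu_l=2^{l+1}\iota$. Let $C_1$ be a large integer constant.

> **Procedure 2: Rehearse$(\underline Q,\epsilon)$.** Run $2H\iota$ rounds, each with $B=C_1SA\iota^2/\epsilon$ simulated episodes. Let $n=2H\iota B$.
>
> *Status.* Let $m(x)$ count the simulated visits to $x$. If $m(x)<\nu_0$, the pair is *new* and has bonus $b(x)=1$. If $\nu_l\le m(x)<\nu_{l+1}$, it has *level* $l$ and bonus $b(x)=2^{-l}$. When its count reaches some $\nu_l$, the pair is *closed* for the rest of the round. A pair that is neither new nor closed is *open*.
>
> *Data.* Store the next states observed at $x$ in the trajectories returned during this procedure, in order. Split them into consecutive blocks $l=0,1,\dots$. Block $l$ has $\nu_l$ *simulation* samples, $2\nu_l$ *fit* samples and $2\nu_l$ *audit* samples. It also has a multiplier $\xi$, initially $\beta$.
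>
> *Upper estimates.* To answer a query $V$ at an open pair of level $l$, use block $l$. Let $\Phi^{\rm fit}$ be $\Phi_{3/16}$ for the values of $V$ on the fit samples. Let $\Phi^{\rm aud}$ be $\Phi_{1/16}$ for its values on the audit samples. While
> $$\Phi^{\rm fit}+48\xi/\nu_l<\Phi^{\rm aud}+48\beta/\nu_l,$$
> double $\xi$, and call this an *alarm*. Return $\bar P_xV=\Phi^{\rm fit}+48\xi/\nu_l$.
>
> *Planning.* Let $T_xV=1$ at new pairs and $T_xV=1\wedge(b(x)+\bar P_xV)$ at open pairs. Before each simulated episode, set $W_{H+1}=U_{H+1}=0$ and compute
> $$W_h(s)=\max\{0,\ \max_a T_xW_{h+1}\},$$
> $$U_h(s)=\max\{0,\ W_h(s)-\lambda,\ \max_a(T_xU_{h+1}-\lambda g(x))\}.$$
> Here $x=(h,s,a)$ ranges over pairs that are not closed, and ties are broken by a fixed rule. The plan follows the maximizers of $U$ while careful and those of $W$ while free. The option $0$ means becoming done, and $W_h(s)-\lambda$ means becoming free. The plan also becomes done after taking a new pair.
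>
> *Simulation.* Execute the plan until it is done, using one unread simulation sample for each transition from an open pair. Update the counts.
>
> *End of round.* Call Collect on 100 copies of each of the round's $B$ plans.
>
> *Output.* The plans $\pi^1,\dots,\pi^n$ and the final bonuses $b$.

> **Procedure 3: Estimate$(\epsilon)$.** Call Collect on $200/\epsilon$ copies of each of the $n$ plans. Build a new baseline backward in $h$. At new pairs set $\underline Q(x)=0$. At other pairs set $\underline Q(x)=(\Phi_{-\epsilon/8}-b(x))_+$. This statistic uses the values $r+\underline V_{h+1}(s')$ on the first $48\iota/(\epsilon b(x))$ samples $(r,s')$ of $x$ from this call.

> **Algorithm 1: Rehearse and Estimate.** Start with $\underline Q=0$. For $\epsilon=1/2,1/4,\dots$, run Rehearse$(\underline Q,\epsilon)$ and replace $\underline Q$ by Estimate$(\epsilon)$. If a required sample is ever missing, play arbitrarily from then on.

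**Theorem 1.** *For all $S,A,H,K$ and every $F$, under trajectory-independent delays, Algorithm 1 satisfies*

$$\mathcal R_K\le C\iota^5\,H\,\Psi_F .$$

*It runs in time polynomial in $S,A,H,K$ and does not use $F$.*

The full proof is in Appendix A.

*Proof (sketch).* Each pair is closed in at most $\iota$ rounds. Any fixed trajectory therefore avoids closed pairs in half of the $2H\iota$ rounds. In those rounds optimism forces the simulated learner to cover $\pi^*$, while the cost keeps its plans $O(\epsilon)$-optimal on average. The audit samples keep the upper estimates valid for adaptively chosen value functions, without an extra factor of $S$.

Coverage needs only constant relative accuracy, so each round needs $\widetilde O(SA/\epsilon)$ trajectories. These rounds cost $\widetilde O(H\tau(SA))$ in total. The $\widetilde O(SAH/\epsilon^2)$ trajectories needed for estimation are then gathered in a single call, which gives the first term of (1). ∎

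### 3.3 Lower Bound

**Theorem 2.** *Let $S\ge3$, $A\ge2$, $H\ge4$ and $K\ge1$. Let the delays be i.i.d. with any distribution function $F$, independent of everything else. For every algorithm, even one that knows $F$, there is an MDP on which*

$$\mathcal R_K\ge \frac{c\,H\,\Psi_F}{\ln(2K)}.$$

The proof, in Appendix A.4, uses one family of MDPs for each term of (1).

## 4 Trajectory-dependent Delays

With dependent delays, the early samples at a state are biased, and the bias depends on the route taken to that state. A policy that seldom visits a state can have all those visits withheld. We therefore evaluate each policy using data from only $\widetilde O(\sqrt S)$ other policies per step. Each of these visits the relevant states about as often as the evaluated policy does.

The algorithm keeps a set $\Pi$ of deterministic Markov policies, initially all of them. It rounds each reward $r_h\in[0,1/H]$ to a random bit $y_h$ with mean $Hr_h$. The *outcome* of step $h$ is $(y_h,s_{h+1})$.

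Phase $e=0,1,\dots$ uses $n=2^e$, $w=n\iota S(A+1)$ and $\gamma=\sqrt{\iota/n}$. A *stage* probes at most $\iota S(A+1)$ policies by playing each $n$ times. It then plays any member of $\Pi$ until $2w$ episodes have passed. An episode is *timely* if its delay is at most $w$, so all timely probes arrive within their stage. For a policy $\sigma$ probed for step $h$, let $\hat o^\sigma(s)$ be the fraction of its $n$ episodes that are timely and have $s_h=s$.

> **Algorithm 2: Elimination with Shared Routes (one phase).** Let $\hat q_1^\pi$ be the point mass at $s_1$. For $h=1,\dots,H$:
>
> 1. For $l=1,\dots,\iota$, set $I_l(\pi)=\{s:2^{-l}<\hat q^\pi_h(s)\le2^{1-l}\}$ and $\mathcal U_l=\bigcup_{\pi\in\Pi}I_l(\pi)$.
> 2. Run $\iota$ stages. In each stage, do the following for all $l$ together.
>    - Partition $\mathcal U_l$ greedily into *cells* $B_1,B_2,\dots$. Cell $B_i$ consists of the unassigned states of $\mathcal U_l$ in $I_l(\rho_i)$, where $\rho_i\in\Pi$ maximizes their number.
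>    - Probe each $\rho_i$. For each $s\in B_i$ and each action $a$, choose $\pi'\in\Pi$ with $s\in I_l(\pi')$ and $\pi'_h(s)=a$, if one exists. Probe the *splice* that follows $\rho_i$ and switches to $\pi'$ at step $h$ if $s_h=s$.
>    - Call $s\in B_i$ *confirmed* if $\hat o^{\rho_i}(s)\ge2^{-l-1}$. Find the first cell, if any, with fewer than half of its states confirmed. *Drop* all states in this cell and in later cells.
>    - *Settle* the confirmed states of the other cells. For these, store the empirical outcome law $\hat P_{s,l,a}$ of each splice, over its timely episodes with $s_h=s$. If there are none, store any law.
>    - Remove the dropped and settled states from $\mathcal U_l$.
> 3. For each $\pi\in\Pi$, let $\hat\mu_h^\pi=\sum\hat q_h^\pi(s)\hat P_{s,l,\pi_h(s)}$, summed over all $l$ and all $s\in I_l(\pi)$ settled at level $l$. Let $\hat q^\pi_{h+1}$ be its state marginal.
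>
> For each cell, with policy $\rho$, compute $1-\sum_s\min_\sigma\hat o^\sigma(s)$. The sum is over all states, and $\sigma$ ranges over $\rho$ and that cell's splices at $s$. Let $\alpha$ be $S\gamma$ plus the largest positive part of these numbers.
>
> Set $\delta=10^3\iota^4H^2\sqrt S\,\alpha$ and $\hat V^\pi=\frac1H\sum_h\hat\mu_h^\pi(y_h=1)$. Eliminate every $\pi$ with $\hat V^\pi<\max_{\pi'\in\Pi}\hat V^{\pi'}-2\delta$.

**Theorem 3.** *For every $F$, under trajectory-dependent delays, Algorithm 2 satisfies*

$$\mathcal R_K\le C\iota^6\big(H^{7/2}S^2\sqrt{AK}+H^4\,\Gamma_F\big).$$

*It does not use $F$.*

The factor $\sqrt S$ comes from the greedy partition. After the first $\sqrt S$ cells, each policy has at most $\sqrt S$ unassigned states at a given level. The next theorem shows that this factor is necessary.

**Theorem 4.** *Let $m\ge2$ be an integer, and let $H\ge2m$ and $A\ge2$. Suppose that $\Lambda=S^{1/m}/(m\ln(SA))$ exceeds a sufficiently large absolute constant. For every $F$ and every algorithm, there are an MDP and trajectory-dependent delays with tail at most $\bar F$ such that*

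$$\mathcal R_K\ge\frac{cH}{\ln(2K)}\sum_{1\le u\le\min\{K,\,A^m/2\}}\min\{1,\Lambda\bar F(u)\}.$$

For $m=2$ and $K\le A^2/2$, the bound is $\widetilde\Omega(H\Gamma_F)$. When $A$ is a large enough polynomial in $S$ and $H$, this range includes instances where $\Gamma_F$ dominates the first term of Theorem 3.

Larger $m$ rules out any bound of the form $\mathrm{poly}(S,A,H)\sqrt K+\mathrm{poly}(H,\iota)\,\mathbb E[d]$. To see this, fix a large $m$ and let $S=A\to\infty$, with $H=2m$ and $K=\lfloor A^m/2\rfloor$. Let $\bar F(u)=1/\Lambda$ for $u\le K$, and zero afterward. The regret is $\Omega(K/\ln K)$, while both proposed terms are polynomially smaller than $K$.

Both proofs are in Appendix B.

## 5 Discussion

For independent delays, Theorems 1 and 2 determine the minimax regret under every delay distribution, up to logarithms. The relevant quantity is the delivery curve $N(t)$, which a mean or a single quantile does not capture.

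For dependent delays, Theorems 3 and 4 identify the worst-case dependence of the price on $S$ and $A$, but they leave several gaps. Algorithm 2 enumerates policies, so it is not efficient. Its leading term is not minimax, and our bounds do not match in $H$. For $K$ much larger than $A^2$, the correct power of $S$ is open.

## References

- Azar, Osband and Munos (2017). Minimax regret bounds for reinforcement learning. *ICML*.
- Blum and Hardt (2015). The Ladder: a reliable leaderboard for machine learning competitions. *ICML*.
- Desautels, Krause and Burdick (2014). Parallelizing exploration-exploitation tradeoffs in Gaussian process bandit optimization. *JMLR*.
- Domingues, Ménard, Kaufmann and Valko (2021). Episodic reinforcement learning in finite MDPs: minimax lower bounds revisited. *ALT*.
- Dudík, Hsu, Kale, Karampatziakis, Langford, Reyzin and Zhang (2011). Efficient optimal learning for contextual bandits. *UAI*.
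- Dwork, Feldman, Hardt, Pitassi, Reingold and Roth (2015). Generalization in adaptive data analysis and holdout reuse. *NeurIPS*.
- Hajiaghayi, Kleinberg, Leighton and Räcke (2005). Oblivious routing on node-capacitated and directed graphs. *SODA*.
- Han (2026). Regret without optimal-arm feedback under reward-dependent delays. arXiv:2611.11494.
- Howson, Pike-Burke and Filippi (2023). Optimism and delays in episodic reinforcement learning. *AISTATS*.
- Jin, Lancewicki, Luo, Mansour and Rosenberg (2022). Near-optimal regret for adversarial MDP with delayed bandit feedback. *NeurIPS*.
- Joulani, György and Szepesvári (2013). Online learning under delayed feedback. *ICML*.
- Kulkarni, Nguyen, Chang and Dai (2026). Introducing feedback delays to non-delayed adversarial MDPs. arXiv:2611.17214.
- Lancewicki, Segal, Koren and Mansour (2021). Stochastic multi-armed bandits with unrestricted delay distributions. arXiv:2106.02436.
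- Li, Yan, Chen and Fan (2024). Minimax-optimal reward-agnostic exploration in reinforcement learning. *COLT*.
- Qiao, Yin, Min and Wang (2022). Sample-efficient reinforcement learning with loglog(T) switching cost. *ICML*.
- Schlisselberg, Lancewicki, Auer and Mansour (2025). Improved best-of-both-worlds regret for bandits with delayed feedback. arXiv:2505.24193.
- Schlisselberg, Zhang and Mansour (2026). Near-optimal stochastic linear bandits with delay. arXiv:2606.16656.
- Takeno and Iwazaki (2026). Improved regret analysis for parallel Gaussian process bandit optimization. arXiv:2608.16492.
- Wu and Wager (2022). Thompson sampling with unrestricted delays. arXiv:2202.12431.
- Yang, Zhong, Wu, Liu, Wang and Du (2023). A reduction-based framework for sequential decision making with delayed feedback. *NeurIPS*.
- Zhang, Jiang, Zhou and Ji (2022). Near-optimal regret bounds for multi-batch reinforcement learning. *NeurIPS*.
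- Zhang, Chen, Lee and Du (2024). Settling the sample complexity of online reinforcement learning. *COLT*.

## A Trajectory-independent Setting

If $F\equiv0$, then $\Psi_F\ge K$ and Theorem 1 is trivial. Otherwise every call to Collect ends almost surely.

For the analysis, let Algorithm 1 run past episode $K$ until it completes $\lceil\log_2(2K)\rceil$ iterations. This takes at least $K$ episodes. All lists have length $\mathrm{poly}(XK\iota)$, so we may assume $\log_2(16n)\le\iota$. The constants in the lemmas do not depend on $C_0$ or $C_1$.

### A.1 Preliminary lemmas

**Lemma 1.** *Let $I_1,\dots,I_j$ be adapted indicators with conditional means $p_1,\dots,p_j$. With probability at least $1-2e^{-\iota}$,*

$$\tfrac12\textstyle\sum_i p_i-\iota\le\sum_i I_i\le2\sum_i p_i+\iota .$$

*Proof.* Both $\exp\sum_i(I_i-2p_i)$ and $\exp\sum_i(p_i/2-I_i)$ are supermartingales. Apply Markov's inequality. ∎

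**Lemma 2.** *Let the samples be i.i.d. in $[0,1]$, with mean $\mu$ and variance $\sigma^2$. For $|\kappa|\le1$, $\eta\in(0,1]$ and $t\ge0$, with probability at least $1-2e^{-t}$,*

$$|\Phi_\kappa-\mu-\kappa\sigma^2|\le\eta\sigma^2+\frac{3t}{\eta\nu}. \tag{3}$$

*Proof.* Each summand has mean $\mu+\kappa\sigma^2$ and lies in an interval of length $3/2$. Its variance is at most $2\sigma^2+\frac12\mathbb E(Y-Y')^4\le3\sigma^2$. Bernstein's inequality bounds the deviation by $\sqrt{6\sigma^2t/\nu}+t/\nu$. The AM–GM inequality gives (3). ∎

**Lemma 3.** *Let $Y_h\in[0,1]$ and $e_h\ge0$ be adapted, and let $\theta\le H+1$ be a stopping time. If $Y_h\le\mathbb E_hY_{h+1}+e_h$ for $h<\theta$, then*

$$\mathbb E\sum_{h<\theta}\mathrm{Var}_h(Y_{h+1})\le\mathbb EY_\theta^2+2\,\mathbb E\sum_{h<\theta}e_h .$$

*Proof.* We have $Y_h^2-(\mathbb E_hY_{h+1})^2\le2e_h$. Hence $\mathrm{Var}_h(Y_{h+1})\le\mathbb E_hY_{h+1}^2-Y_h^2+2e_h$. Sum over $h<\theta$. ∎

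**Lemma 4.** *Given the past, Collect on a list of length $M$ returns independent trajectories of the listed policies. With probability at least $1-Me^{-\iota}$, it ends within $\tau(M\iota)$ episodes. Moreover, $\tau(an)\le\lceil a\rceil\tau(n)$ for all $a,n>0$.*

*Proof.* Given the chosen entries and the delays, the trajectories are independent and have the laws of their policies. The selection depends only on the entries and delays, which proves the first claim.

A fixed entry is undelivered after $t$ episodes with probability at most $\prod_{u<t}(1-F(u)/M)\le e^{-N(t)/M}$. This gives the second claim. The last follows from $N(t+t')\ge N(t)+N(t')$. ∎

### A.2 Analysis of Rehearse

Condition on the past and fix a valid baseline. Give each pair an infinite stack of i.i.d. next states. By Lemma 4, we may generate the returned trajectories by reading these stacks in order.

The *ideal run* of Rehearse reads its blocks directly from the stacks, whether or not the entries have been returned. Its decisions use only the entries it reads as simulation, fit or audit samples. The real run agrees with it until a required sample is missing. Each pair uses at most $\iota$ blocks, so we consider $X\iota$ blocks in all.

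**Lemma 5.** *With high probability there are numbers $\zeta_j\ge0$, one per block, with $\sum_j\zeta_j\le CX\iota^3$ and the following property. Every query $V$ of the ideal run to a block $j=(x,l)$ satisfies*

$$P_xV\le\bar P_xV\le P_xV+\tfrac14\sigma_x^2(V)+\zeta_j/\nu_l .$$

*Proof.* We use (3) with $\eta=1/16$, so its last term is $48t/\nu_l$.

A block has $2n$ possible query times. It raises no alarm once $\xi\ge\beta+\nu_l$, so it raises at most $\iota$ alarms. Its *pattern*, meaning the list of its alarm times, therefore has at most $(2n+1)^\iota\le e^{\iota^2}$ possible values.

*Audit samples.* Fix a block and a pattern. Modify the ideal run so that this block raises its alarms according to the pattern. The modified run never reads the block's audit samples, so its queries are independent of them.

Take a union bound over blocks, patterns and queries. With high probability, (3) holds with $t=\beta$ for all these audit statistics. The ideal run equals the modified run for its own pattern. Hence every query satisfies

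$$P_xV-48\beta/\nu_l\le\Phi^{\rm aud}\le P_xV+\tfrac18\sigma_x^2(V)+48\beta/\nu_l. \tag{4}$$

*Fit samples.* A *schedule* gives, for each block $(x,l)$, its pattern and the simulated episode in which $m(x)$ reaches $\nu_l$, if any. There are at most $e^{2X\iota^3}$ schedules. A schedule determines every status, bonus and multiplier.

Fix a schedule and carry out the planning recursion with it. The resulting $2n$ functions $U_{h+1},W_{h+1}$ depend only on fit samples from steps after $h$. For a block $j$ at step $h$, let $t_j$ be the least $t\ge0$ for which its fit statistic satisfies (3) on all these functions.

Given the fit samples of later steps, the $t_j$ at step $h$ are independent, with $\Pr[t_j>u]\le4ne^{-u}$. So the conditional mean of $e^{t_j/2}$ is at most $4\sqrt n\le e^\iota$. Integrating out steps $1,\dots,H$ in order gives

$$\mathbb E\exp\Big(\tfrac12\sum_jt_j\Big)\le e^{X\iota^2}.$$

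By Markov's inequality and a union bound, with high probability $\sum_jt_j\le8X\iota^3$ for every schedule, including the realized one. Every query then satisfies

$$P_xV+\tfrac18\sigma_x^2(V)-48t_j/\nu_l\le\Phi^{\rm fit}\le P_xV+\tfrac14\sigma_x^2(V)+48t_j/\nu_l. \tag{5}$$

*Conclusion.* The returned value is at least $\Phi^{\rm aud}+48\beta/\nu_l\ge P_xV$. By (4) and (5), an alarm requires $\xi<t_j+2\beta$, so always $\xi\le2t_j+4\beta$. Take $\zeta_j=48(3t_j+4\beta)$. ∎

Let $p_i(x)$ be the probability, in the true MDP, that plan $\pi^i$ takes $x$ before it is done.

**Lemma 6.** *Suppose the baseline is valid and has error $G$. With high probability, Rehearse lacks no sample, and:*

*(a) $\sum_ip_i(x)\ge\iota/(2b(x))$ for every pair that is not new at the end;*

*(b) $\frac1n\sum_i\Delta(\pi^i)\le G+CX\iota^3/n$;*

*(c) $\mathbb E^*[1\wedge\sum_hb(x_h)]\le4\lambda G+CX\iota^3/n$.*

*Proof. Step 1: counts.* In the ideal run, each simulated transition uses an unread sample. So simulated episode $i$ visits $x$ with conditional probability $p_i(x)$. By Lemma 1, with high probability the count after every episode $i$ satisfies

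$$\tfrac12\sum_{i'\le i}p_{i'}(x)-\iota\le m(x)\le2\sum_{i'\le i}p_{i'}(x)+\iota. \tag{6}$$

If $m(x)\ge2\iota$, then $\sum_{i'\le i}p_{i'}(x)\ge m(x)/4$. This proves (a) for the ideal run.

Now apply Lemma 1 to the returned trajectories of the real run. After each round, a pair with $m(x)\ge2\iota$ has at least $\frac{100}{8}m(x)-\iota\ge10m(x)$ stored samples. If its level is $l$, blocks $0,\dots,l$ contain fewer than $10\nu_l\le10m(x)$ samples. These suffice for the next round, because the pair closes on reaching level $l+1$. By induction the real and ideal runs coincide.

*Step 2: the learner's value.* Work on the event of Lemma 5. Give a new pair the *charge* $\chi_i(x)=1$. Give an open pair using block $j=(x,l)$ the charge $\chi_i(x)=(2\iota+\zeta_j)/\nu_l$.

By (6), the sum of $p_i(x)$ over episodes in which $x$ is new is at most $6\iota$. Over episodes in which it has level $l$, the sum is at most $5\nu_l$. Hence

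$$\sum_i\sum_xp_i(x)\chi_i(x)\le CX\iota^3. \tag{7}$$

Fix $i$, and consider an independent execution of $\pi^i$ in the true MDP. Let $Y_h$ be $U_h(s_h)$, $W_h(s_h)$ or $0$, according to whether the plan reaches step $h$ careful, free or done. Let $c_h$ be the cost incurred at step $h$. Let $\chi_h$ be the charge of the pair taken, or zero if the plan is done. In every case, the planning equations and Lemma 5 give

$$Y_h+\lambda c_h\le\mathbb E_hY_{h+1}+\tfrac14\mathrm{Var}_h(Y_{h+1})+\chi_h .$$

Since $Y_{H+1}=0$, Lemma 3 gives $\mathbb E\sum_h\mathrm{Var}_h(Y_{h+1})\le4\,\mathbb E\sum_h\chi_h$. Summing over $h$ and $i$ and using (7),

$$\sum_i\Big(U_1^i(s_1)+\lambda\,\mathbb E[\mathrm{cost}(\pi^i)]\Big)\le CX\iota^3. \tag{8}$$

*Step 3: proof of (b).* Validity implies $\underline V_h\le V_h^{\underline\pi}\le1$. At a careful step,

$$\underline V_h(s_h)-g(x_h)\le r(x_h)+P_{x_h}\underline V_{h+1}.$$

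From the first step $h$ that is not careful, the plan earns at least $\underline V_h(s_h)$ in expectation if it is done. It earns at least $\underline V_h(s_h)-1$ if it is free. Thus $V^{\pi^i}\ge\underline V_1(s_1)-\mathbb E[\mathrm{cost}(\pi^i)]$. Since $U_1^i\ge0$, (8) gives (b).

*Step 4: proof of (c).* Fix $i$ and an independent trajectory $x_1,\dots,x_H$ of $\pi^*$. Use the statuses and bonuses of simulated episode $i$. Let $J_h=1\wedge\sum_{j\ge h}b(x_j)$ if none of $x_h,\dots,x_H$ is closed, and let $J_h=0$ otherwise.

We have $J_h\le1\wedge(b(x_h)+J_{h+1})$ and $\bar P_xV\ge P_xV$. Backward induction and Jensen's inequality therefore give $W_h(s_h)\ge\mathbb E_h^*J_h$.

Let $\theta$ be the first $h$ with $\sum_{j\le h}g(x_j)>1$, or $H+1$ if there is none. Put $D_h=\sum_{h\le j<\theta}g(x_j)+\mathbf 1\{\theta\le H\}$. We show by backward induction that

$$U_h(s_h)\ge\mathbb E_h^*[J_h-\lambda D_h]\quad\text{on }\{\theta\ge h\}.$$

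Both sides vanish for $h=H+1$. If $\theta=h\le H$, use $U_h\ge W_h-\lambda$. If $\theta>h$, the claim is immediate when $x_h$ is closed or new. When $x_h$ is open,

$$T_{x_h}U_{h+1}\ge1\wedge\big(b(x_h)+\mathbb E_h^*J_{h+1}\big)-\lambda\mathbb E_h^*D_{h+1}\ge\mathbb E_h^*[J_h-\lambda D_{h+1}],$$

which completes the induction. Since $D_1\le2(1\wedge\sum_hg(x_h))$, we obtain $U_1^i(s_1)\ge\mathbb E^*J_1-2\lambda G$.

A fixed trajectory has $H$ pairs, each closed in at most $\iota$ rounds. So it has no closed pair throughout at least half of the $2H\iota$ rounds. Bonuses never increase. With the final bonuses, it follows that

$$\frac1n\sum_iU_1^i(s_1)\ge\frac12\,\mathbb E^*\Big[1\wedge\sum_hb(x_h)\Big]-2\lambda G .$$

Together with (8), this proves (c). ∎

### A.3 Proof of Theorem 1

**Lemma 7.** *Suppose Lemma 6(a) holds, and let $u=\mathbb E^*[1\wedge\sum_hb(x_h)]$. With high probability, Estimate lacks no sample and returns a valid baseline with error at most $\epsilon/2+6u$.*

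*Proof.* By Lemma 1, each pair that is not new receives at least $50\iota/(\epsilon b(x))-\iota$ samples, which suffices.

Generate these samples from fresh stacks, and define the estimates from the stacks. The number of entries used at each pair is fixed in advance. Thus $\underline V_{h+1}$ is independent of the stacks at step $h$. Also $\underline V_{h+1}\le(H-h)/H$, so the samples lie in $[0,1]$.

Let $v(x)$ be the variance of $r+\underline V_{h+1}(s')$ at $x$. Lemma 2, with $\eta=\epsilon/8$ and $t=\iota$, gives

$$0\le e(x):=r(x)+P_x\underline V_{h+1}-\underline Q(x)\le\frac\epsilon4v(x)+2b(x).$$

This also holds at new pairs, where $b=1$. In particular, the baseline is valid.

Follow $\pi^*$. Let $\theta$ be the first $h$ with $\sum_{j\le h}b(x_j)>1$, or $H+1$ if there is none. Both $\Pr[\theta\le H]$ and $\mathbb E^*\sum_{h<\theta}b(x_h)$ are at most $u$.

The process $M_h=\sum_{j<h}r_j+\underline V_h(s_h)$ lies in $[0,1]$. Its increment has conditional mean $e(x_h)-g(x_h)$ and conditional variance $v(x_h)$, where $g$ denotes the new gaps. Let $E=\mathbb E^*\sum_{h<\theta}e(x_h)$. Lemma 3, applied to $1-M_h$, gives

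$$E\le\frac\epsilon4(1+2E)+2u,\qquad\text{so}\qquad E\le\epsilon/2+4u.$$

Finally, $\mathbb E^*M_\theta\ge V^*-u$. Summing the increments gives

$$V^*-\underline V_1(s_1)+\mathbb E^*\sum_{h<\theta}g(x_h)\le E+u.$$

Replacing the stopped sum by $1\wedge\sum_hg(x_h)$ adds at most $u$. ∎

*Proof of Theorem 1.* We show that iteration $\epsilon$ starts with a valid baseline of error $G\le2\epsilon$. This holds initially. By Lemmas 6 and 7, the next error is at most

$$\epsilon/2+24\lambda G+CX\iota^3/n\le\tfrac34\epsilon+C\epsilon/C_1\le\epsilon$$

for large enough $C_1$. By Lemma 6(b), the plans of iteration $\epsilon$ have average suboptimality at most $C\epsilon$.

The conditional expected regret of an episode is the average suboptimality of the current list. We bound the sum of these averages on the event that all high-probability statements hold.

*Rehearse.* By Lemma 4, each round lasts at most $\tau(100B\iota)\le C\iota^3\tau(SA)/\epsilon$ episodes. The list averages of the $2H\iota$ rounds sum to at most $CH\iota\epsilon$. So Rehearse costs at most $C\iota^4H\tau(SA)$. Within the first $K$ episodes it also costs at most $K$.

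*Estimate.* Its call lasts at most $C\iota^4\tau(X/\epsilon^2)$ episodes. For $k\le\tau(X/\epsilon^2)$ we have $N(k-1)<X/\epsilon^2$. Its cost within the first $K$ episodes is therefore at most

$$C\iota^4\,\epsilon\min\{K,\tau(X/\epsilon^2)\}\le C\iota^4\sum_{k=1}^K\min\Big\{1,\sqrt{X/N(k-1)}\Big\}.$$

There are at most $\iota$ iterations, and the failure events contribute at most $1\le\Psi_F$. Multiplying by $H$ restores the original scale. The running time is polynomial because the algorithm solves polynomially many dynamic programs. ∎

### A.4 Proof of Theorem 2

Let $S'=S-2$ and $H'=\lfloor H/2\rfloor$. In both families, step 1 leads to one of $S'$ states uniformly at random. We call each of these states a *chain*. Decisions are made in steps $2,\dots,H'+1$.

The other two states, *good* and *bad*, are absorbing. The only rewards are ones in the good state from step $H'+2$ on. They total at least $H/4$.

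**The first term.** In a chain, action 1 stays and every other action exits. There are $M=H'(A-1)\ge2$ exits, indexed by step and action. An exit leads to the good state with probability $1/2$, except for one secret exit per chain, where the probability is $1/2+\varepsilon$. The secrets are independent and uniform. A policy selects at most one exit per chain.

Fix $t\le K$ and set $\varepsilon=\frac16\min\{1,\sqrt{S'M/N(t-1)}\}$. Fix a chain and the secrets of the other chains. Let $\mathbb P_\theta$ be the law of the agent's information before episode $t$ when this chain has secret $\theta$. Let $\mathbb P_0$ be the law when it has no secret exit.

Let $n_\theta$ count the delivered episodes that used exit $\theta$ of this chain. Condition on the delays and apply the chain rule in order of delivery. This gives

$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_\theta)\le4\varepsilon^2\,\mathbb E_0n_\theta,\qquad\sum_\theta\mathbb E_0n_\theta\le N(t-1)/S'.$$

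By Pinsker's and Jensen's inequalities, each $\pi_k$ with $k\le t$ selects the secret exit with probability at most

$$\frac1M+\sqrt{\frac{2\varepsilon^2N(t-1)}{S'M}}\le\frac34.$$

The average regret is thus at least $H\varepsilon t/16$. Let $a_t=\min\{1,\sqrt{X/N(t-1)}\}$. Since $S'M\ge X/18$, some MDP has

$$\mathcal R_K\ge cH\,t\,a_t. \tag{9}$$

The first term of (1) follows, because $\sum_{k\le K}a_k\le(1+\ln K)\max_{t\le K}ta_t$.

**The second term.** Now each chain is a lock with an independent uniform secret in $[A]^{H'}$. A wrong action leads to the bad state. Playing the whole secret leads to the good state. A policy specifies one string per chain.

Fix a chain with secret $\theta$. Condition on the other secrets, the agent's randomness, the delays, and the chain entered in each episode. Split time into windows of $w=\min\{K,\tau(SA)\}$ episodes, extending the agent arbitrarily past $K$.

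Let $p_j$ be the length of the longest common prefix of $\theta$ and a string specified for this chain in window $j$. Define

$$\ell_0=0,\qquad\ell_j=\min\{H',\,1+\max(\ell_{j-1},p_j)\}.$$

Changing symbols of $\theta$ after position $\ell_j$ changes neither $\ell_j$ nor the first $j$ windows. Given $\ell_j$ and the first $\ell_j$ symbols, the remaining symbols are therefore uniform.

Let $n_j$ count the episodes that enter this chain and are both played and delivered in window $j$. We claim that at most $w\binom{n_j+i}{i}$ values of the next $i$ symbols allow $p_j\ge\ell_{j-1}+i$.

To prove this, let $k$ be the first episode of the window whose string matches those symbols. After each of the $n_j$ deliveries that precedes $k$, record the largest number of symbols beyond position $\ell_{j-1}$ passed by a delivered episode. Pad the records to length $n_j$. They form a nondecreasing sequence in $\{0,\dots,i\}$, and there are $\binom{n_j+i}{i}$ such sequences.

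The records determine the deliveries inductively. An episode that sets a record fails at the next symbol, and its string reveals the longer prefix. Any other episode fails at its first disagreement with the known prefix, or just after that prefix. So $k$ and the records determine $\pi_k$, and hence the $i$ symbols. This proves the claim.

Use $\binom{n+i}{i}y^i\le(1-y)^{-n-1}$ with $y=3/(2A)\le3/4$. The conditional probability that $p_j\ge\ell_{j-1}+i$ is then at most

$$w\binom{n_j+i}{i}A^{-i}\le K\,(2/3)^i\,e^{3(n_j+1)/A}.$$

Cap this at one and sum over $i$. Since $\mathbb En_j=N(w)/S'\le4A$, we obtain $\mathbb E[\ell_j-\ell_{j-1}]\le C_2\ln(2K)$ for an absolute constant $C_2$.

Let $J=\lfloor H'/(2C_2\ln(2K))\rfloor$. By Markov's inequality, $\Pr[\ell_J=H']\le1/2$. So each string in the first $J$ windows is wrong with probability at least $1/2$. The average regret is at least $\frac H8\min\{K,Jw\}$, which suffices if $J\ge1$.

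If $J=0$, then $H\le C\ln(2K)$. In that case apply (9) with $t=w$, for which $a_t=1$. ∎

## B Trajectory-dependent Setting

### B.1 Proof of Theorem 3

Consider a phase that starts within the first $K$ episodes, and let it run to completion. Write $q_h^\pi$ for the law of $s_h$ under $\pi$, and $\mu_h^\pi$ for the law of the outcome of step $h$. In this section $P_x$ denotes the outcome law of the pair $x$.

For a probed policy $\sigma$, let $o^\sigma(s,\omega)$ be the probability that an episode is timely, has $s_h=s$, and has outcome $\omega$. Let $o^\sigma(s)=\sum_\omega o^\sigma(s,\omega)$. Apply Hoeffding's inequality, with a union bound over $2^{2S}$ sign vectors for the second estimate below. With high probability, all empirical frequencies satisfy

$$|\hat o^\sigma(s)-o^\sigma(s)|\le\gamma,\qquad\|\hat o^\sigma(s,\cdot)-o^\sigma(s,\cdot)\|_1\le3\sqrt S\gamma .$$

We work on this event. Each stage at least halves every $\mathcal U_l$, so all its states are eventually settled or dropped.

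**Lemma 8.** *We have $\alpha\le\bar F(w)+2S\gamma$. Moreover, $\|\hat\mu_h^\pi-\mu_h^\pi\|_1\le\delta$ for all $\pi\in\Pi$ and all $h$.*

*Proof. Step 1: missing mass in one cell.* Fix a cell with policy $\rho$. Its splices agree with $\rho$ before step $h$. Let

$$c(s)=q_h^\rho(s)-\min_\sigma o^\sigma(s),$$

where $\sigma$ ranges over $\rho$ and the cell's splices at $s$.

Consider the policy that follows $\rho$ until step $h$, and then follows the minimizing $\sigma$ for the state it has reached. The delay law depends only on the trajectory, so this policy is late with probability $\sum_sc(s)$. Hence $\sum_sc(s)\le\bar F(w)$.

The algorithm estimates this sum to within $S\gamma$. Therefore

$$\sum_sc(s)\le\alpha,\qquad S\gamma\le\alpha\le\bar F(w)+2S\gamma.$$

*Step 2: error at settled states.* Let $s\in I_l(\pi)$ be settled in this cell. Put $x=(h,s,\pi_h(s))$ and $q=q_h^\rho(s)$, and let $\sigma$ be the splice for $x$.

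The vector $o^\sigma(s,\cdot)$ is coordinatewise at most $qP_x$, and it misses mass at most $c(s)$. Thus $\|\hat o^\sigma(s,\cdot)-qP_x\|_1\le c(s)+3\sqrt S\gamma$. Rescaling the empirical vector to have mass $q$ at most doubles this distance, so

$$q\,\|\hat P_{s,l,\pi_h(s)}-P_x\|_1\le2c(s)+6\sqrt S\gamma .$$

This also holds if the empirical vector is zero. Confirmation gives $\hat q_h^\pi(s)\le4\hat o^\rho(s)\le4q+4\gamma$. Therefore

$$\hat q_h^\pi(s)\,\|\hat P_{s,l,\pi_h(s)}-P_x\|_1\le8c(s)+32\sqrt S\gamma. \tag{10}$$

In one greedy partition the cell sizes do not increase, so $|B_i|\le S/i$. By the greedy choice, $I_l(\pi)$ has at most $|B_i|$ states in cells $i,i+1,\dots$. Taking $i=\lfloor\sqrt S\rfloor+1$ shows that $I_l(\pi)$ meets at most $2\sqrt S$ cells.

There are $\iota^2$ partitions at step $h$. The sum of (10) over the settled states of $\pi$ is thus at most

$$\psi:=48\iota^2\sqrt S\,\alpha .$$

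Dropping states only removes mass. Hence $\|(\hat\mu_h^\pi-\mu_h^\pi)_+\|_1\le\|(\hat q_h^\pi-q_h^\pi)_+\|_1+\psi$. By induction, for all $\pi\in\Pi$ and all $h$,

$$\|(\hat q_h^\pi-q_h^\pi)_+\|_1\le H\psi,\qquad\|(\hat\mu_h^\pi-\mu_h^\pi)_+\|_1\le H\psi. \tag{11}$$

*Step 3: dropped mass.* Let $B_i$ be the first dropped cell of a level-$l$ partition, with policy $\rho$. More than half of its states satisfy $\hat q_h^\rho(s)-\hat o^\rho(s)>2^{-l-1}$. On the other hand, (11) and Step 1 give

$$\sum_s\big(\hat q_h^\rho(s)-\hat o^\rho(s)\big)_+\le H\psi+2\alpha\le2H\psi .$$

So $|B_i|2^{-l}\le8H\psi$. By the greedy choice, any $\pi\in\Pi$ loses at most $|B_i|$ states in this partition, with total mass at most $16H\psi$.

States that belong to no $I_l(\pi)$ have total mass at most $S2^{-\iota}\le S\gamma$. Summing over all partitions and steps gives $1-\|\hat\mu_h^\pi\|_1\le17\iota^2H^2\psi$. With (11),

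$$\|\hat\mu_h^\pi-\mu_h^\pi\|_1=2\|(\hat\mu_h^\pi-\mu_h^\pi)_+\|_1+1-\|\hat\mu_h^\pi\|_1\le19\iota^2H^2\psi\le\delta. \qquad ∎$$

*Proof of Theorem 3.* Add the phase $e$ as a subscript. By Lemma 8, $|\hat V^\pi-V^\pi|\le\delta_e$. So $\pi^*$ always survives, and the survivors of phase $e$ have $\Delta(\pi)\le4\delta_e$.

Consider a splice $\sigma$ from $\rho$ to $\pi'$ at $s$, in phase $e\ge1$. It satisfies

$$\Delta(\sigma)\le\Delta(\rho)+q_h^\rho(s)\big(V_h^*(s)-V_h^{\pi'}(s)\big).$$

Since $s\in I_l(\rho)\cap I_l(\pi')$, Lemma 8 gives $q_h^\rho(s)\le2q_h^{\pi'}(s)+3\delta_e$. Also $q_h^{\pi'}(s)(V_h^*(s)-V_h^{\pi'}(s))\le\Delta(\pi')$. Every policy played in phase $e$ therefore has suboptimality at most $12\delta_{e-1}+3\delta_e$.

Phase $e$ has $2H\iota w_e$ episodes, and $\gamma_e\le C\iota\sqrt{SA/w_e}$. Its regret is thus at most

$$C\iota^5H^3\,w_{e-1}\min\{1,\sqrt S\,\bar F(w_{e-1})\}+C\iota^6H^3S^2\sqrt{Aw_{e-1}}.$$

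The phase starts within $K$ episodes only if $w_{e-1}\le K/H$. The $w_e$ double and $\bar F$ is nonincreasing. So these terms sum to at most

$$C\iota^5H^3\Gamma_F+C\iota^6H^{5/2}S^2\sqrt{AK}.$$

Phase 0 costs at most $\min\{K,CX\iota^2\}\le C\iota\sqrt{XK}$, and the failure event costs at most one. Multiplying by $H$ proves the theorem. ∎

### B.2 Proof of Theorem 4

As in the bandit lower bound of Lancewicki et al. (2021), we use the delays to make different instances look identical. Here the transitions supply a small surplus of probability, which the delays then withhold.

**A code.** Let $q=\lfloor(S-2)^{1/m}\rfloor$ and $J=\lceil\log_2(A^2q)\rceil+2$. There are functions $f_a:[q]\to\mathbb Z_q$, one per action, with the following property: for $a\ne a'$, the difference $f_a-f_{a'}$ takes each value at most $J$ times. Indeed, uniformly random functions fail with probability at most $A^2q/J!<1$.

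The assumption on $\Lambda$ gives $q/(mJ)\ge\max\{16,c\Lambda\}$. Fix $t\le\min\{K,A^m/2\}$ and set

$$\varepsilon=\min\Big\{1,\frac{q\bar F(t)}{mJ}\Big\},\qquad\eta=\frac{\varepsilon J}{q}.$$

**The MDP.** The secret is a uniform $\theta\in[A]^m$. At step $j\le m$, the states are tuples $(u_1,\dots,u_{j-1},v)\in[q]^{j-1}\times\mathbb Z_q$, together with two absorbing states, *good* and *bad*. State labels are reused across steps, so $S$ states suffice. The initial state has $v=0$.

A tuple is *marked* if $v=\sum_{i<j}f_{\theta_i}(u_i)$. A pair at step $j$ is *correct* if its state is marked and its action is $\theta_j$.

At step $j<m$, action $a$ has the $q$ successors $(u_1,\dots,u_{j-1},u,\,v+f_a(u))$, for $u\in[q]$. Each has probability $(1-\eta)/q$, with one exception. If the pair is incorrect, each marked successor has this probability multiplied by $1+\varepsilon$.

An incorrect pair has at most $J$ marked successors, and it has none if $a=\theta_j$. So these probabilities sum to at most $(1-\eta)(1+\eta)\le1$. The remaining probability leads to the bad state.

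At step $m$, a correct pair leads to the good state with probability $1/2+\varepsilon/4$. Any other pair at a tuple does so with probability $1/2$. Otherwise the next state is bad. The only rewards are ones in the good state, during the last $H-m\ge H/2$ steps.

**The delays.** A trajectory is *complete* if it reaches a tuple at step $m$. It is a *hit* if it is complete and its first $m$ actions equal $\theta$. The transition probabilities along a complete trajectory $z$ multiply to

$$R(z)\cdot\frac12\Big(\frac{1-\eta}q\Big)^{m-1}$$

for some factor $R(z)$.

If $z$ is not a hit, then $R(z)\ge1$. To see this, note that the only possible factor below one is $1-\varepsilon/2$, and it requires a correct pair at step $m$. In that case, the last incorrect pair has a marked successor and contributes a factor $1+\varepsilon$. Finally, $(1+\varepsilon)(1-\varepsilon/2)\ge1$.

Hits have delay zero. Other complete trajectories have delay zero with probability $1/R(z)$. In all remaining cases the delay is $t$.

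**Indistinguishability.** Define a reference environment by setting all the factors to one. It delivers complete trajectories immediately and withholds the others. It does not depend on $\theta$.

Under any policy, each complete trajectory that is not a hit is delivered immediately with the same probability in both environments. The total probability of a hit is also the same, because all pairs along a hit are correct.

Under every policy, the delay therefore equals $t$ with probability $1-(1-\eta)^{m-1}\le m\eta\le\bar F(t)$. So the delays satisfy the tail condition.

Moreover, during the first $t$ episodes, the two environments can be coupled to agree until the first hit. Each reference episode is a hit for at most one value of $\theta$. Averaged over $\theta$, the probability of any hit in these episodes is at most $t/A^m\le1/2$.

**Regret.** Since $m\eta\le\varepsilon/16$, playing $\theta$ reaches the good state with probability at least

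$$(1-m\eta)\Big(\frac12+\frac\varepsilon4\Big)\ge\frac12+\frac\varepsilon4\cdot\frac{13}{16}.$$

A trajectory that is not a hit can have a correct pair at step $m$ only by moving from an incorrect pair to a marked state. This has probability at most $2mJ/q\le1/8$. Averaged over $\theta$, each of the first $t$ episodes thus reaches the good state with probability at most

$$\frac12+\frac\varepsilon4\Big(\frac12+\frac18\Big).$$

Hence some $\theta$ has $\mathcal R_K\ge cHt\varepsilon\ge cHt\min\{1,\Lambda\bar F(t)\}$. Choose the best admissible $t$. The sum in the theorem is at most $1+\ln K$ times the largest value of $t\min\{1,\Lambda\bar F(t)\}$, which completes the proof. ∎
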